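# Reconstruction of hidden graphs by threshold queries in one round

Claude

*Autonomous unpublished manuscript*

**Abstract** An edge-detecting query asks whether a set of vertices induces an edge of a hidden graph. We replace it by a threshold query, which asks whether the set induces at least $u$ edges. The threshold is the same in all queries, the queries are fixed in advance, and no error is allowed. We show that a hidden Hamiltonian cycle or perfect matching on $n$ vertices takes $n^2/u$ queries, up to polylogarithmic factors, for every $u$ from 1 to half the number of its edges. The upper bound holds for all regular graphs of a fixed degree. When $u$ is a fixed fraction, at most $1/2$, of the number of edges, $O(n\lg^2 n)$ queries suffice. This bound holds for all bounded-degree graphs with a known number of edges and no isolated vertex. By contrast, a matching known only to have at least $n/4$ edges requires $\Omega(n^{4/3}/\lg n)$ queries at every threshold. The upper bounds are existence results and concern only the number of queries.

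**Keywords** Graph reconstruction · Threshold group testing · Nonadaptive algorithm · Hamiltonian cycle · Matching

## 1 Introduction

**Graph reconstruction** A graph is hidden in a known family $\mathcal H$ of labeled graphs on $V=\{1,\dots,n\}$. It is to be identified by testing subsets of $V$, called *pools*. In the usual model, which comes from multiplex PCR, a pool is positive when it induces an edge. Grebinski and Kucherov (1998) found a hidden Hamiltonian cycle with $O(n\lg n)$ such queries. Chang, Chen, Fu and Shi (2011) used $(1+o(1))n\lg n$ queries for Hamiltonian cycles and $(1+o(1))\frac n2\lg n$ for matchings of unknown size, meeting the information lower bounds.

These algorithms are adaptive. If all pools must be chosen in advance and must work for every hidden graph, the cost is much higher: Alon et al. (2004) proved that $\Omega(n^2)$ queries are then needed for matchings. Richer answers remove this difficulty. When a query returns the exact number of induced edges, $O(n)$ nonadaptive queries identify any graph of bounded degree (Grebinski and Kucherov 2000).

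**Threshold group testing** Damaschke (2006) introduced tests that respond only when a pool holds enough positive items. In the version without gap, a pool is positive exactly when it holds at least $u$ of them. Nonadaptive designs were given by Chen and Fu (2009) and Cheraghchi (2013). The result closest in spirit to ours is due to De Marco et al. (2020). They showed that a suitable large threshold allows $k$ positives among $N$ items to be found with $O(k^{3/2}\lg(N/k))$ nonadaptive tests, although the dependence on $k$ is nearly quadratic for classical tests. Related models have counts capped at a given value (Kowalski and Pająk 2021) or a threshold chosen separately for each test (Tran et al. 2026).

Chang et al. (2011) study graph reconstruction and threshold testing together, and use the first to solve the second. We ask the reverse question: *what does a threshold do to the reconstruction of a graph of known topology?* To our knowledge this has not been considered.

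Let $e_G(S)$ be the number of edges of $G$ inside $S$. A *threshold query* on $S$ is answered 1 if $e_G(S)\ge u$ and 0 otherwise. A pool *separates* two graphs if their answers differ. Let $T_u(\mathcal H)$ be the least size of a family of pools in which every two members of $\mathcal H$ are separated by some pool, or $\infty$ if there is no such family. The case $u=1$ is the edge-detecting model.

**Overview of the paper** A less sensitive test turns out to be a substitute for adaptivity. In Sect. 2 we consider graphs with exactly $m$ edges and all degrees between 1 and a constant $d$, with $u\le m/2$. We show that $O(n\lg^2 n)$ queries suffice when $u$ is proportional to $m$. For Hamiltonian cycles and perfect matchings this is within a factor $O(\lg n)$ of the information lower bound. For $d$-regular graphs, $(n^2/u)\lg^{O(1)}n$ queries suffice for every $u\le m/2$.

In Sect. 3 we prove that Hamiltonian cycles and perfect matchings require $\Omega\big(n^2/((u+\lg n)\lg^4n)\big)$ queries. We also show that matchings of unknown size, even with at least $n/4$ edges, require $\Omega(n^{4/3}/\lg n)$ queries for every $u$. Thus knowing the size of a matching, which does not affect the leading term in the adaptive model, saves a power of $n$ here.

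**Notation** We write $\lg$ for $\log_2$ and put $\ell=\lceil\lg n\rceil$. A graph is identified with its edge set. Throughout, $n$ is sufficiently large, and it is even when perfect matchings are involved. Unless stated otherwise, the positive constants $c,C_0,C_1,\dots$ and those in $O(\cdot)$ and $\Omega(\cdot)$ depend at most on $d$. The value of $c$ may change from line to line.

## 2 Reconstructing graphs of bounded degree

Fix $d\ge1$. Let $\mathcal G$ be the family of graphs on $V$ with exactly $m$ edges and all degrees in $\{1,\dots,d\}$, so that $n/2\le m\le dn/2$. Let $1\le u\le m/2$ and put
$$\kappa=m/u,\qquad p=\kappa^{-1/2}\le 1/\sqrt2 .$$
A *sample* assigns independent uniform labels $\xi_v\in[0,1]$ to the vertices. Put $A(t)=\{v:\xi_v\le t\}$. Then $A(t)$ induces $mt^2$ edges on average, which equals $u$ at $t=p$. All our pools are built from samples. Once suitable samples are fixed, the pools work for every hidden graph.

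We begin with two standard estimates. The first is a case of the bounds of Janson (2004).

**Lemma 2.1** *Let $X$ be a sum of indicator variables, where each variable is determined by $O(1)$ labels and each label affects $O(1)$ variables. Then $\Pr(|X-\mathbb EX|\ge\delta\,\mathbb EX)\le2\exp(-c\delta^2\,\mathbb EX)$ for $0<\delta\le1$.*

*Proof* Greedy coloring gives $X=X_1+\dots+X_\chi$ with $\chi=O(1)$, where each $X_i$ is a sum of independent indicators. By Hölder's inequality, for real $\theta$,
$$\mathbb Ee^{\theta X/\chi}\le\prod_i(\mathbb Ee^{\theta X_i})^{1/\chi}\le\exp\big((e^\theta-1)\,\mathbb EX/\chi\big).$$
Hence the Chernoff bounds apply to $X/\chi$. □

**Lemma 2.2** *Consider at most $e^x$ events, each of probability at most $e^{-y}$ in one sample, where $x\ge\ln n$ and $y\ge8\ln n$. Take $L\le n^4$ independent samples. With probability at least $1-1/n$, each event occurs in fewer than $4x/y$ of them.*

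*Proof* With $k=\lceil4x/y\rceil$, the failure probability is at most $e^xL^ke^{-yk}\le e^{x-yk/2}\le e^{-x}$. □

We first separate graphs that differ in many edges. A slowly growing chain of pools that starts below the threshold and ends above it must pass close to it. This intermediate value principle is familiar from the balanced codes of Knuth (1986). We use a separate set of chains for each scale of the difference between the graphs. Larger differences need more chains, but these chains can be shorter and take longer steps.

**Algorithm 1** MAKE-CHAIN$(t_-,t_+,s)$

1. Draw a sample, set $S\leftarrow A(t_-)$, and output $S$.
2. While $S\ne A(t_+)$, add to $S$ the $s$ vertices of $A(t_+)\setminus S$ with the smallest labels (all of them if fewer remain), and output $S$.

**Lemma 2.3** *There is a constant $C_0$ such that $O(n\sqrt\kappa\,\ell^2)$ pools separate all $G,G'\in\mathcal G$ with $|G\triangle G'|\ge C_0\kappa$.*

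*Proof* Fix $D$ with $C_0\kappa\le D\le2m$. It suffices to separate the pairs with $D\le|G\triangle G'|<2D$ by $O(n\ell/p)$ pools, since $O(\ell)$ values of $D$ cover all cases. Put
$$\sigma=p\sqrt D\ge\sqrt{C_0},\qquad\gamma=C_1/\sigma,\qquad t_\pm=(1\pm\gamma)p,\qquad h=\sigma/40 .$$
The constant $C_1$ is chosen below. After that we take $C_0$ so large that $h\ge d$ and that $\gamma\le0.1$ is as small as required.

*The difference along a chain.* Fix a pair and let $k=|G\triangle G'|$. Put $c_e=1$ on $G\setminus G'$ and $c_e=-1$ on $G'\setminus G$, so that $\sum c_e=0$. Let $f=e_G-e_{G'}$ and $M(t)=f(A(t))/t^2$. Given the sets $A(s)$ for $s\ge t$, the labels in $A(t)$ are independent and uniform in $[0,t]$. Hence $M(t)$ is a martingale as $t$ decreases. Moreover,
$$\mathbb EM(t)^2=\sum_{e,e'}c_ec_{e'}\big(t^{-|e\cap e'|}-1\big)=k\Big(\frac1t-1\Big)^2+P\Big(\frac1t-1\Big),\tag{1}$$
where $P=\sum_v\big(\sum_{e\ni v}c_e\big)^2$ lies between 0 and $2dk$.

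Let $F=f(A(t_+))$. Since $t_+<0.8$, (1) gives $\mathbb EF^2\ge\sigma^2/25$. Now write $F=\sum c_e(1[e\subseteq A(t_+)]-t_+^2)$ and expand $\mathbb EF^4$. A term vanishes if one of its four edges is disjoint from the other three. There remain $O(D)$ connected quadruples, each contributing $O(p^2)$, and $O(D^2)$ quadruples with two components, each contributing $O(p^4)$. Thus $\mathbb EF^4=O(\sigma^4)$. By the Paley–Zygmund inequality, $\Pr(|F|\ge\sigma/10)\ge2\beta$, where $\beta>0$ depends only on $d$.

By (1) and the orthogonality of martingale increments, $\mathbb E(M(t_-)-M(t_+))^2=O(\gamma D/p^2)$. Doob's inequality gives
$$\Pr\Big(\sup_{t_-\le t\le t_+}|M(t)-M(t_+)|\ge\frac{\sigma}{20t_+^2}\Big)=O(\gamma)\le\beta .$$
Call a sample *biased* for $f$ if $f(A(t))\ge h$ throughout $[t_-,t_+]$, or $f(A(t))\le-h$ throughout. Since $(t_-/t_+)^2\ge1/2$, a sample is biased with probability at least $\beta$.

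Take $L=\lceil C_2D\ell\rceil$ independent samples. There are $n^{O(D)}$ possible functions $f$. By the Chernoff bound, for large $C_2$, with probability $1-o(1)$ each of them has at least $\beta L/2$ biased samples.

*Crossing the threshold.* Say that a sample *brackets* $G$ if $e_G(A(t_-))<u\le e_G(A(t_+))$. By Lemma 2.1 this fails with probability at most
$$4\exp(-c\gamma^2u)=4\exp(-cC_1^2m/D).$$
As $m/D\ge1/2$, we can choose $C_1$ to make this at most $\exp(-12m/(\beta D))$. The probability of at least $\beta L/4$ failures is then at most $2^Le^{-3Lm/D}\le e^{-Lm/D}$. Since $|\mathcal G|\le n^{2m}$, for large $C_2$, with probability $1-o(1)$ every $G\in\mathcal G$ has fewer than $\beta L/4$ failures.

*The pools.* Run MAKE-CHAIN$(t_-,t_+,\lfloor h/d\rfloor)$ on each sample. The expected number of pools is at most
$$L\Big(2+\frac{2\gamma pn}{\lfloor h/d\rfloor}\Big)=O\Big(D\ell\Big(1+\frac n{pD}\Big)\Big)=O(n\ell/p).$$
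By Markov's inequality we can fix samples that have both properties above and give $O(n\ell/p)$ pools.

For every pair $G,G'$ under consideration, some sample is biased and brackets both graphs. By symmetry, suppose $f\ge h$ along its chain. A step adds at most $h$ edges, so the last pool $S$ with $e_{G'}(S)<u$ has $e_{G'}(S)\ge u-h$. Then $e_G(S)\ge u$, and $S$ separates the pair. □

Call two distinct graphs *close* if they differ in fewer than $C_0\kappa$ edges. For such graphs we want a pool that induces exactly $u-1$ edges of one of them. We build it from a coarse part and a small correction. All corrections are taken from one fixed set $Z$, so that their behavior depends on only a few edges.

Precisely, fix an integer $w\ge1$ and a set $Z\subseteq V$ with $|Z|\ge\kappa$. Call a set $C$ *central* if $A(0.9p)\subseteq C\subseteq A(1.1p)$. Suppose a rule, independent of the hidden graph, assigns to each sample a family $\mathcal C$ of at most $N_1$ central sets and a family $\mathcal F$ of at most $N_2$ subsets of $Z\cap A(1.2p)$. The sample is

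- *near* for $G$ if some $C\in\mathcal C$ has $u-w\le e_G(C)<u$;
- *adjustable* for $G$ if, for every central $C$ and every integer $0\le k<w$, some $F\in\mathcal F$ has $e_G(C\cup F)=e_G(C)+k$.

Adjustability depends on $G$ only through its edges meeting $Z$. Put $\beta_0=\frac12(0.15)^{2d}e^{-3C_0}$.

**Lemma 2.4** *Let $\mathcal H\subseteq\mathcal G$ and assume the following.*

*(i) For any $L\le n^4$, with probability $1-o(1)$, for every $G\in\mathcal H$ all but $O(|Z|\ell)$ of $L$ independent samples are near for $G$.*

*(ii) For every $G\in\mathcal H$ and any two vertices $a,b$, given that $a,b\in A(0.9p)$, a sample is adjustable for $G$ with probability at least $1-\beta_0$.*

*Then $O(\kappa|Z|\ell N_1N_2)$ pools separate all close pairs in $\mathcal H$.*

*Proof* Let $G,G'$ be close and choose $ab\in G\setminus G'$. Call a sample *good* if $a,b\in A(0.9p)$, no edge of $G'\setminus G$ lies in $A(1.2p)$, and the sample is adjustable for $G'$.

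The first condition has probability $0.81/\kappa$. Given it, Harris's inequality shows that the second has probability at least
$$(1-1.2p)^{2d}(1-1.44p^2)^{C_0\kappa}\ge2\beta_0 .$$
Here the first factor accounts for the edges meeting $\{a,b\}$. By (ii), a sample is good with probability at least $0.81\beta_0/\kappa$.

This event is specified by $ab$, by $G'\setminus G$, and by the edges of $G'$ meeting $Z$. So there are $n^{O(|Z|)}$ such events. Take $\lceil C_3\kappa|Z|\ell\rceil$ samples with $C_3$ large. By the Chernoff bound, with probability $1-o(1)$ each event occurs in at least $0.4\beta_0C_3|Z|\ell$ samples. By (i), we can therefore fix the samples so that every close pair has a good sample that is near for $G'$.

Query all sets $C\cup F$ with $C\in\mathcal C$ and $F\in\mathcal F$ from each sample. A good sample that is near for $G'$ yields a pool $S$ with $e_{G'}(S)=u-1$. This pool contains $ab$ and no edge of $G'\setminus G$, so $e_G(S)\ge u$. □

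**Lemma 2.5** *If $\kappa\le\ell^{12}$, then $O(\kappa^{d+1}n\ell)$ pools separate all close pairs in $\mathcal G$.*

*Proof* Take $w=d$ and $|Z|=\lceil C_4\kappa\rceil$. Let $\mathcal C$ consist of all sets $A(t)$ with $0.9p\le t\le1.1p$. Let $\mathcal F$ consist of all subsets of $Z\cap A(1.2p)$ of size less than $d$. Thus $N_1=n+1$ and $N_2=O(\kappa^{d-1})$.

A sample is near for $G$ whenever $e_G(A(0.9p))<u\le e_G(A(1.1p))$. By Lemma 2.1 this fails with probability at most $e^{-cu}$. Lemma 2.2 with $x=O(n\ell)$ gives (i).

For (ii), choose $\Omega(|Z|)$ vertices of $Z$ whose closed neighborhoods in $G$ are pairwise disjoint and avoid $a,b$. Call such a vertex *useful* if its label is in $(1.1p,1.2p]$, one of its neighbors is in $A(0.9p)$, and no other neighbor is in $A(1.2p)$. Since $G$ has no isolated vertex, the chosen vertices are independently useful, each with probability $\Omega(p^2)$. For large $C_4$, at least $d-1$ of them are useful with probability at least $1-\beta_0$. Adding $k$ useful vertices to a central set adds exactly $k$ edges. Now apply Lemma 2.4. □

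For smaller thresholds, adding vertices one at a time costs too much. Instead we switch blocks of vertices on and off like the digits of a binary counter. The low digits are the least reliable, but they lie in small fixed sets and so depend on few edges.

**Algorithm 2** MAKE-COUNTER

1. Put $\varepsilon=1/\ell$, $\rho=(1-\varepsilon/10)p$, $\eta=\varepsilon p$ and $z=\lceil\kappa\ell^5\rceil$.
2. Starting from $s_0=0$, put $z_j=z+\lfloor(1-4\varepsilon)s_j\rfloor$ and $s_{j+1}=s_j+z_j$. Stop at the first $J$ with $s_J\ge n/4$. For $0\le j<J$ put $Z_j=\{s_j+1,\dots,s_{j+1}\}$.
3. Draw a sample and put $B_j=\{v\in Z_j:\rho<\xi_v\le\rho+\eta\}$.
4. Output the sets $A(\rho)\cup\bigcup_{j\in I}B_j$ for $I\subseteq\{0,\dots,J-1\}$, in increasing order of $\sum_{j\in I}2^j$.

**Lemma 2.6** *Let $m=dn/2$. If $\kappa>\ell^{12}$ and $u>\ell^6$, then $O(\kappa n\ell^{12})$ pools separate all close pairs of $d$-regular graphs.*

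*Proof* Here $z=o(n)$ and $(2-4\varepsilon)s_j\le s_{j+1}\le2s_j+z$. Hence $s_J\le n$, $J=O(\ell)$ and $2^J=O(n/z)$. Let $\mathcal C$ be the output of MAKE-COUNTER; its sets are central. Put
$$\lambda_j=d\rho\eta z_j,\qquad w=\lceil2\lambda_0\rceil=O(\ell^4),\qquad Z=Z_0,\qquad q=\ell^{11}.$$
Let $\mathcal F$ consist of the sets $F_i=\{v\in Z:1.1p<\xi_v\le1.1p+0.1pi/q\}$ for $0\le i\le q$.

*Condition (i).* For a $d$-regular graph $G$, consider these statements.

- $(\mathrm a)$ We have $(1-0.3\varepsilon)u\le e_G(A(\rho))<u$.
- $(\mathrm b_j)$ At least $(1-\varepsilon)\lambda_j$ edges join $B_j$ to $A(\rho)$, and at most $(1+3\varepsilon)\lambda_j$ ordered adjacent pairs lie in $B_j\times A(\rho+\eta)$.

The three counts have means $(1-\varepsilon/10)^2u$, $\lambda_j$ and $(1+\eta/\rho)\lambda_j\le(1+2\varepsilon)\lambda_j$. By Lemma 2.1, $(\mathrm a)$ fails with probability at most $\exp(-cu/\ell^2)$, and $(\mathrm b_j)$ with probability at most $\exp(-cz_j/(\kappa\ell^3))$. Both exponents have absolute value $\Omega(\ell^2)$.

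As $G$ varies, there are $e^{O(n\ell)}$ versions of $(\mathrm a)$ but only $e^{O(z_j\ell)}$ versions of $(\mathrm b_j)$. Apply Lemma 2.2 to each of these $J+1$ collections. With probability $1-o(1)$, for every $G$, statement $(\mathrm a)$ fails in $O(\kappa\ell^3)$ samples and each $(\mathrm b_j)$ fails in $O(\kappa\ell^4)$ samples. So all the statements hold in all but $O(z)$ samples.

In such a sample the first set of the counter has fewer than $u$ edges. Since $\sum\lambda_j\ge m\rho\eta/2$, the last set has at least
$$(1-0.3\varepsilon)u+(1-\varepsilon)(1-\varepsilon/10)\,\varepsilon u/2\ge u$$
edges. Each step removes $B_0,\dots,B_{j-1}$ and adds $B_j$, for some $j$. As $(1+3\varepsilon)(1-4\varepsilon)\le1-\varepsilon$, the step raises the count by at most
$$(1+3\varepsilon)\lambda_j-(1-\varepsilon)\sum_{i<j}\lambda_i\le(1+3\varepsilon)\lambda_0\le w .$$
Hence the sample is near for $G$.

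*Condition (ii).* Condition on $a,b\in A(0.9p)$. With probability $1-O(p)$, no neighbor of $a$ or $b$ lies in $F_q$. So we need consider only vertices of $Z$ whose closed neighborhoods avoid $a,b$, and for these the conditioning has no effect. Call such a vertex *active* if it lies in $F_q$ and has a neighbor in $A(1.2p)$. With probability $1-o(1)$ the following hold.

- No active vertex has two neighbors in $A(1.2p)$. The expected number that do is $O(zp^3)=O(1/\ell)$.
- No $F_i\setminus F_{i-1}$ contains two active vertices. The expected number of such pairs is $O(z^2p^4/q+zp^2/q)=O(1/\ell)$, where the second term covers pairs at distance at most two.
- At least $w$ vertices of $F_q$ have a neighbor in $A(0.9p)$. This follows from Lemma 2.1, since their expected number is $\Omega(zp^2)=\Omega(\ell^5)$.

For every central $C$, the count $e_G(C\cup F_i)$ then rises by at most one at each step and by at least $w$ in all. Thus the sample is adjustable.

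Lemma 2.4 now gives $O(\kappa z\ell\cdot(n/z)\cdot q)=O(\kappa n\ell^{12})$ pools. □

The smallest thresholds can be treated directly.

**Lemma 2.7** *If $u\le\ell^6$, then $T_u(\mathcal G)=O(n^2\ell^{44})$.*

*Proof* For $u=1$, query all pairs. For $u\ge2$, put $\tau=\ell^4/\sqrt n$ and $q=\ell^{17}$. From each sample take the pools $A(i\tau/q)$ for $0\le i\le q$. A vertex or edge *arrives* at the first step $i$ whose pool contains it.

Fix distinct $G,G'\in\mathcal G$ and $ab\in G\setminus G'$, and reveal all labels except those of $a$ and $b$. With probability $1-o(1)$ the following hold.

- No revealed neighbor of $a$ or $b$ in $G\cup G'$ arrives.
- At least $u$ edges of $G-a-b$ arrive. This follows from Lemma 2.1, since the mean is $\Theta(\ell^8)$.
- No two edges of $(G\cup G')-a-b$ arrive at equal or consecutive steps. The expected number of such pairs is $O(\ell^{16}/q+n\tau^3)=o(1)$.

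Let the $(u-1)$st edge of $G-a-b$ arrive at step $i$, so that $i<q$. With probability $(\tau/q)^2$, both $a$ and $b$ arrive at step $i+1$. At that step the answer for $G$ changes and the answer for $G'$ does not, so one of the two pools separates them.

A sample thus succeeds with probability at least $1/(2n\ell^{26})$. By a union bound over at most $n^{4m}$ pairs, $O(n^2\ell^{27})$ samples suffice. □

We can now state the upper bounds. Recall that the information lower bound for Hamiltonian cycles and for perfect matchings is $\Omega(n\lg n)$, even for adaptive algorithms.

**Theorem 2.8** *Fix $d\ge1$ and $\alpha>0$, and let $\alpha m\le u\le m/2$. The graphs on $n$ vertices with exactly $m$ edges and all degrees in $\{1,\dots,d\}$ can be reconstructed with $O(n\lg^2n)$ nonadaptive threshold queries. The constant depends on $d$ and $\alpha$.*

*Proof* Apply Lemmas 2.3 and 2.5 with $\kappa\le1/\alpha$. □

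**Theorem 2.9** *Fix $d\ge1$ and let $1\le u\le dn/4$. The $d$-regular graphs on $n$ vertices can be reconstructed with $(n^2/u)\lg^{O(1)}n$ nonadaptive threshold queries.*

*Proof* If $u\le\ell^6$, use Lemma 2.7. Otherwise combine Lemma 2.3 with Lemma 2.5 or Lemma 2.6, according as $\kappa\le\ell^{12}$ or not. Since $\kappa n=O(n^2/u)$, the total is $O\big((n^2/u)\,\ell^{\max\{50,\,12d+1\}}\big)$. □

## 3 Lower bounds for Hamiltonian cycles and matchings

As in the lower bound of Alon et al. (2004), we look for a local change that few pools notice, and then choose the rest of the graph to hide it. For $u=1$ one extra edge disables a pool. For general $u$, filling a pool to the threshold may take $u$ edges, which is too many. We spend only $O(1)$ edges on each small pool, to keep its count away from the single value $u-1$.

The tool is the permanent lemma of Alon and Tarsi (see Alon 1999). Its use here is in the spirit of work on covering the cube by hyperplanes (Linial and Radhakrishnan 2005).

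**Lemma 3.1** (Permanent lemma) *If a real $t\times t$ matrix $\Lambda$ has nonzero permanent, then for every $g\in\mathbb R^t$ there is $\omega\in\{0,1\}^t$ with $(\Lambda\omega)_k\ne g_k$ for all $k$.*

Our matrix will have entries of both signs, but its permanent would be positive if certain vertices could be used twice. The next lemma replaces the repeated vertices by new ones. The union bound over subspaces in its proof is a standard device of random sampling in matroids (see Karger 1998).

**Lemma 3.2** *Let $n/4\le|W|\le n$ and $1\le r\le3n/\ell^4$, and let $v:W\to\mathbb R^r$. There is $W^*\subseteq W$ with $|W^*|\ge n/(40\ell)$ that has the following property. If $x_1,\dots,x_t\in W^*$ are distinct and $\Phi$ is a multilinear form with $\Phi(v(x_1),\dots,v(x_t))\ne0$, then $\Phi(v(y_1),\dots,v(y_t))\ne0$ for some distinct $y_1,\dots,y_t\in W\setminus W^*$.*

*Proof* For $X\subseteq W$ and a subspace $F$ of $\mathbb R^r$, write $X\setminus F$ for $\{x\in X:v(x)\notin F\}$. There are at most $(n+1)^r$ different sets $W\setminus F$.

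Put $\pi=1/(6\ell+1)$. Place each element of $W$ independently in $W_0$ with probability $\pi$, and in each of $W_1,\dots,W_\ell$ with probability $6\pi$, forming a partition. For fixed $F$ and $j\ge1$,
$$\mathbb E\,2^{\,2|W_0\setminus F|-|W_j\setminus F|}=(4\pi+3\pi+1-7\pi)^{|W\setminus F|}=1 .$$
By Markov's inequality, a union bound and the Chernoff bound, we can fix the partition so that $|W_0|\ge n/(30\ell)$ and
$$2|W_0\setminus F|-|W_j\setminus F|\le3r\ell\qquad\text{for all }F\text{ and all }j\ge1.\tag{2}$$

Let $F_j$ maximize $|W_0\setminus F|-|W_j\setminus F|$. The maximum is nonnegative, as $F=\mathbb R^r$ shows, so (2) gives $|W_0\setminus F_j|\le3r\ell$. Let $W^*$ be the set of elements of $W_0$ whose vectors lie in every $F_j$. Then $|W^*|\ge n/(30\ell)-3r\ell^2\ge n/(40\ell)$.

For any subspace $F$, compare $F_j$ with $F_j\cap F$. By maximality, $W_j$ has at least as many elements with vectors in $F_j\setminus F$ as $W_0$ has. Therefore
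$$|W^*\setminus F|\le|W_j\setminus F|\qquad\text{for all }F\text{ and all }j\ge1.\tag{3}$$

We replace the arguments of $\Phi$ in rounds $j=1,\dots,\ell$. In round $j$, as long as some unreplaced $v(x_i)$ lies in the span of the vectors of the unused elements of $W_j$, expand it in those vectors. By multilinearity, one of them can replace $v(x_i)$ while $\Phi$ stays nonzero. Call its element $y_i$ and mark it used.

Suppose the round ends after $k$ replacements, and let $F$ be the span of the vectors of the unused elements of $W_j$. Then $|W_j\setminus F|\le k$, while every unreplaced $x_i$ belongs to $W^*\setminus F$. By (3), at most $k$ arguments remain unreplaced. So each round at least halves their number. As $t<n\le2^\ell$, none remains after $\ell$ rounds. □

**Theorem 3.3** *Let $\mathcal H$ be the family of all Hamiltonian cycles, or of all perfect matchings, on $n$ vertices. For every $u\ge1$,*
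$$T_u(\mathcal H)=\Omega\Big(\frac{n^2}{(u+\lg n)\lg^4n}\Big).$$

*Proof* Put $U=u+\ell$ and $K=2^{12}$. If $U>n/\ell^3$, the information lower bound suffices. Assume $U\le n/\ell^3$, and take any family of $N\le n^2/(16KU\ell^4)$ nonempty pools. We construct two members of $\mathcal H$ that it does not separate.

A *switch* is a quadruple $(a,b,x,y)$ of distinct vertices. It carries the edges $ay,bx$ when it is off and the edges $ab,xy$ when it is on. Turning it on changes the count in a pool $S$ by
$$\big(1_S(a)-1_S(x)\big)\big(1_S(b)-1_S(y)\big).\tag{4}$$

*Step 1: a switch that few pools notice.* Call $S$ *relevant* to a switch if (4) is nonzero. For a uniformly random switch this has probability at most $4|S|^2/n^2$. So we can fix a *main switch* whose relevant pools satisfy $\sum|S|^{-2}\le4N/n^2$.

Each relevant pool $S$ then has at least four vertices, exactly two of which belong to the main switch. Let $S'$ be $S$ without these two. Since $|S|\le2|S'|$, for every $s>0$,
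$$\text{at most } s^2/(KU\ell^4)\text{ relevant pools have }|S'|\le s.\tag{5}$$

*Step 2: light and heavy pools.* Let $X_0$ be the set of vertices outside the main switch. Given $X_j$, let $\mathcal P_j$ be the set of relevant pools with $S'\subseteq X_j$ and $|S'|^2\le KU|X_j|$. By (5), $|\mathcal P_j|\le|X_j|/\ell^4$. Choose $\mathcal T_j\subseteq\mathcal P_j$ to maximize
$$6\ell\,|\mathcal T_j|-\Big|\bigcup_{S\in\mathcal T_j}S'\Big|.$$
Put $X_{j+1}=\bigcup_{S\in\mathcal T_j}S'$ and $Y_j=X_j\setminus X_{j+1}$. The maximum is nonnegative, so $|X_{j+1}|\le6\ell|\mathcal P_j|\le|X_j|/2$. Thus $Y_0,\dots,Y_{\ell-1}$ partition $X_0$.

By maximality, any $k$ pools of $\mathcal P_j\setminus\mathcal T_j$ together contain at least $6\ell k$ vertices of $Y_j$. By Hall's theorem we can assign to each of these pools $6\ell$ of its vertices in $Y_j$, with no vertex assigned twice. Call these pools, over all $j$, *light*, and list them as $S_1,\dots,S_t$. Then $t\le2n/\ell^4$ and $|S_i|\le\sqrt{KUn}+2=O(n/\ell^{3/2})$.

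Call the other relevant pools *heavy*. For a heavy pool $S$, take the last $j$ with $S'\subseteq X_j$. Then $S\notin\mathcal T_j$, and hence $S\notin\mathcal P_j$. Therefore
$$S'\subseteq X_j\quad\text{and}\quad|S'|^2>KU|X_j|.\tag{6}$$
In particular, $|S'|>KU$.

*Step 3: filling the heavy pools.* Independently in each $Y_i$, pair the vertices uniformly at random, using a dummy vertex if $|Y_i|$ is odd. Keep each pair of real vertices independently with probability $1/2$. Let $M$ be the resulting matching.

Let $S$ satisfy (6), and put $s_i=|S'\cap Y_i|$. When $s_i\ge4$, repeat the following $\lfloor s_i/4\rfloor$ times: take an unexposed vertex of $S'\cap Y_i$ and expose its pair. Whatever happened before, the pair lies in $S'$ and is kept with probability at least $s_i/(4|Y_i|)$. Hence $e_M(S)$ stochastically dominates a sum of independent indicators whose mean is at least
$$\sum_{i:\,s_i\ge4}\frac{s_i^2}{32|Y_i|}\ge\frac{(|S'|-3\ell)^2}{32|X_j|}\ge\frac{|S'|^2}{128|X_j|}>32U .$$
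The first inequality is Cauchy–Schwarz. By the Chernoff bound, $\Pr(e_M(S)<u)\le e^{-4U}\le n^{-5}$.

The vertices assigned to a light pool lie in at least $3\ell$ pairs. So the probability that $M$ leaves fewer than two of them uncovered is at most $(1+3\ell)2^{-3\ell}$. Also, with probability $1-o(1)$, at least $n/3$ vertices of $X_0$ are uncovered.

Since $N\le n^2$, we can fix $M$ so that every heavy pool contains at least $u$ of its edges, every light pool $S_i$ has two uncovered assigned vertices $a_i,b_i$, and at least $n/3$ vertices of $X_0$ are uncovered. Let $W$ be the set of uncovered vertices of $X_0$ other than the $a_i$ and $b_i$. Then $|W|\ge n/4$.

*Step 4: one switch for each light pool.* Apply Lemma 3.2 to
$$v(x)=\big(1,1_{S_1}(x),\dots,1_{S_t}(x)\big),$$
with coordinates numbered $0,\dots,t$. Since $|W^*|>t+|S_i|$ for all $i$, there are distinct vertices $x_i\in W^*\setminus S_i$. Define the multilinear form
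$$\Phi(z_1,\dots,z_t)=\operatorname{per}\Big[\big(1_{S_k}(a_i)-1_{S_k}(x_i)\big)\big(1_{S_k}(b_i)\,z_{i,0}-z_{i,k}\big)\Big]_{k,i=1}^t .$$
When $z_i=v(y_i)$, the entry in position $(k,i)$ is the quantity (4) for $S_k$ and $(a_i,b_i,x_i,y_i)$.

First put $z_i=v(x_i)$ for all $i$. The two factors of an entry cannot have opposite signs, and every diagonal entry is 1. Thus $\Phi>0$. By Lemma 3.2 there are distinct $y_1,\dots,y_t\in W\setminus W^*$ with $\Phi(v(y_1),\dots,v(y_t))\ne0$.

We now have $t$ switches $(a_i,b_i,x_i,y_i)$. They are disjoint from each other, from $M$ and from the main switch. The matrix $\Lambda$ of their effects on the light pools has nonzero permanent.

*Step 5: the two graphs.* For perfect matchings, take $M$, the $t+1$ switches, and a fixed perfect matching of the remaining vertices. For Hamiltonian cycles, add the edge $by$ to each switch $(a,b,x,y)$, which makes it a path from $a$ to $x$ in either state. Then join these paths, the edges of $M$ and the remaining vertices into one cycle by fixed edges. In both cases every setting of the switches gives a member of $\mathcal H$.

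For a setting $\omega\in\{0,1\}^t$ of the switches from Step 4, let $G_\omega$ and $G'_\omega$ be the graphs with the main switch off and on. Their counts in $S_k$ differ by one, and the smaller count is a constant plus $(\Lambda\omega)_k$. By Lemma 3.1 we can choose $\omega$ so that the smaller count differs from $u-1$ for every $k$. (If $t=0$ there is nothing to choose.)

Then no light pool separates $G_\omega$ and $G'_\omega$. Heavy pools are positive for both graphs, and all other pools have equal counts. □

Theorems 2.9 and 3.3 answer our question for the two families.

**Corollary 3.4** *For Hamiltonian cycles with $1\le u\le n/2$, and for perfect matchings with $1\le u\le n/4$, the least number of nonadaptive threshold queries is $n^2/u$ up to a factor $\lg^{O(1)}n$.*

We turn to matchings of unknown size. Since matchings with fewer than $u$ edges cannot be told apart, we keep only large ones. Even so, the nearly linear bound is lost, because a given pool is informative for only a narrow range of sizes.

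**Theorem 3.5** *Let $n$ be even and let $\mathcal M$ be the family of matchings on $V$ with at least $n/4$ edges. For every $u\ge1$, we have $T_u(\mathcal M)=\Omega(n\sqrt u\,\lg n)$ and $T_u(\mathcal M)=\Omega(n^{4/3}/\lg n)$.*

*Proof* We may assume $u\le n/2$. Choose an integer $k\in[n/4,n/2]$ uniformly, and then a uniformly random matching $M$ with $k$ edges. The entropy of $M$ given $k$ is $\Omega(n\lg n)$. By subadditivity, the first bound follows if each answer has entropy $O(u^{-1/2})$ given $k$.

Fix a pool $S$, and put $q=\binom{|S|}2/\binom n2$ and $\tau=u-1/2$. Given $k$, list the edges of $M$ in random order. The events that they lie in $S$ have probability $q$ and nonpositive pairwise covariances. So $e_M(S)$ has mean $kq$ and variance at most $kq$. By Chebyshev's inequality, the less likely answer has probability at most $kq/(kq-\tau)^2$. Note also that a bit taking one value with probability $x$ has entropy $O(x^{3/4})$.

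If $kq\notin[\tau/2,2\tau]$, the Chebyshev bound is at most $2/\tau$, so the entropy is $O(u^{-3/4})$. If some $k$ has $kq\in[\tau/2,2\tau]$, then $q=\Theta(u/n)$. In that case, for each integer $i\ge0$, only $O(n/\sqrt u)$ such values of $k$ satisfy
$$i\sqrt u\le|kq-\tau|<(i+1)\sqrt u,$$
and each of them gives entropy $O((i+1)^{-3/2})$. Averaging over $k$ gives $O(u^{-1/2})$, as required.

The family $\mathcal M$ contains all perfect matchings, so Theorem 3.3 also applies. For $u<\ell$ it gives $\Omega(n^2/\ell^5)$. For $u\ge\ell$, the two bounds together give
$$T_u(\mathcal M)=\Omega\Big(\Big(\frac{n^2}{u\ell^4}\Big)^{1/3}\big(n\sqrt u\,\ell\big)^{2/3}\Big)=\Omega\big(n^{4/3}\ell^{-2/3}\big).$$
This proves the second bound. □

## 4 Concluding remarks

For Hamiltonian cycles and perfect matchings, a threshold $u$ of at most half the number of edges divides the cost of one-round reconstruction by about $u$. At the top of this range, one round of yes-or-no tests comes within a logarithmic factor of the best adaptive algorithm.

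Several questions remain. We have not tried to optimize the logarithms in Corollary 3.4. In Theorem 2.8 the extra logarithm comes from treating each scale of $|G\triangle G'|$ separately, and we do not know whether it is necessary. Our pools are not explicit, and we give no efficient decoding procedure. The exact order for matchings of unknown size is also open. Finally, our treatment of close pairs depends on distinguishing $u-1$ edges from $u$, so it does not extend to tests with a gap.

## References

Alon N (1999) Combinatorial Nullstellensatz. Comb Probab Comput 8:7–29

Alon N, Beigel R, Kasif S, Rudich S, Sudakov B (2004) Learning a hidden matching. SIAM J Comput 33:487–501

Chang H, Chen H-B, Fu H-L, Shi C-H (2011) Reconstruction of hidden graphs and threshold group testing. J Comb Optim 22:270–281

Chen H-B, Fu H-L (2009) Nonadaptive algorithms for threshold group testing. Discrete Appl Math 157:1581–1585

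Cheraghchi M (2013) Improved constructions for non-adaptive threshold group testing. Algorithmica 67:384–417

Damaschke P (2006) Threshold group testing. In: General theory of information transfer and combinatorics. LNCS, vol 4123, pp 707–718

De Marco G, Jurdziński T, Kowalski DR, Różański M, Stachowiak G (2020) Subquadratic non-adaptive threshold group testing. J Comput Syst Sci 111:42–56

Grebinski V, Kucherov G (1998) Reconstructing a Hamiltonian cycle by querying the graph: application to DNA physical mapping. Discrete Appl Math 88:147–165

Grebinski V, Kucherov G (2000) Optimal reconstruction of graphs under the additive model. Algorithmica 28:104–124

Janson S (2004) Large deviations for sums of partly dependent random variables. Random Struct Algorithms 24:234–248

Karger DR (1998) Random sampling and greedy sparsification for matroid optimization problems. Math Program 82:41–81

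Knuth DE (1986) Efficient balanced codes. IEEE Trans Inf Theory 32:51–53

Kowalski DR, Pająk D (2021) Efficient deterministic quantitative group testing for precise information retrieval. arXiv:2112.02427

Linial N, Radhakrishnan J (2005) Essential covers of the cube by hyperplanes. J Comb Theory Ser A 109:331–338

Tran T-K, McMorrow D, Scarlett J (2026) Group testing with selectable thresholds. arXiv:2607.14448
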